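# What Reward-Blind Action Poisoning Can Force on Reinforcement Learning Agents: An Exact Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

An action poisoning attacker changes the actions of a reinforcement learning (RL) agent in order to teach it a target policy. The known provably efficient attacks of this kind need to know or observe the rewards. In this paper, we determine what is possible when the attacker sees only states and actions. We prove that attacking all agents with regret $R$ over $K$ episodes is asymptotically equivalent to playing a comparison game with exactly $m$ rounds. The integer $m$ increases each time $R$ falls through one of the thresholds $K, K^{2/3}, K^{4/7}, K^{8/15},\dots$. One attack realizes every $m$-round strategy against every such agent. One agent confines every attacker, whatever its budget, to $m$ rounds. As a consequence, hiding the rewards is a defense at near-minimax regret: the worst-case probability of forcing a complete target policy is exactly $2^{-SH}$, for $S$ states and $H$ steps. On the other hand, if the rewards have few degrees of freedom, every agent with regret $o(K^{2/3})$ can be forced to follow the target at almost all steps.

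## 1 Introduction

Liu and Lai (2021) introduced action poisoning against episodic RL. Their $\alpha$-portion attack knows the Markov decision process (MDP). It forces any no-regret agent to follow any target policy whose action is nowhere the worst. Their black-box attack, LCB-H, estimates the worst actions from observed rewards and succeeds against agents with low dynamic regret. They identify the dynamic regret assumption as a limitation, and they leave the design of a defense open.

An action poisoner does not have to touch the reward channel, and it often has no access to it. Rewards are frequently computed on the agent's side and never pass through the compromised link or simulator (Rathbun et al., 2026). This suggests a simple defense, which is to keep the rewards secret. However, a learning agent reveals its preferences through its choices. The attacker can rewire some actions, watch which one the agent comes to prefer, and use the answer elsewhere. It is therefore unclear whether secrecy helps at all.

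In this paper, we answer this question for tabular MDPs in which every policy can reach every state. The answer depends on the agent's regret only through one integer, the number of times the attacker can ask a question and wait for the reply.

**Contributions:** (1) We define an $m$-round comparison game. We show that the *nested-portion attack* implements any strategy of this game against any agent with regret $o(K^{\beta_m})$, where $\beta_m=1/(2-2^{1-m})$. Only regret on stationary MDPs is assumed. (2) We introduce an agent, *anchored elimination*, that has regret $\tilde O(K^{\beta_{m+1}})$ and reduces every reward-blind attacker to an $m$-round strategy. It knows neither the target nor the attacker's budget. Together, these results give the exact limiting value of every attack objective that depends on the learned policy and the rewards. (3) We derive the sharp bound $2^{-SH}$ for complete targets and a general attack below regret $K^{2/3}$. We also show that every threshold can separate a coin toss from almost certain success. (4) We show that secrecy does not protect agents with low dynamic regret.

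**Related work:** Liu and Lai (2020) defend bandits against action poisoning, given a bound on the attack cost. Rangi et al. (2022) and Liu and Lai (2023) study the limits of action-only attacks and combine them with reward poisoning. Rakhsha et al. (2021), Xu et al. (2021) and Aguilar Escamilla et al. (2026) study attackers that can write to the reward channel.

Two works are closest to our setting. Rathbun et al. (2026) implant backdoors without reading rewards, but their attacker also alters observations, and their guarantees concern optimal policies of a fixed modified MDP. Chan et al. (2019) study a helpful reward-blind agent that overrides a bandit learner, who sees the executed arm.

We borrow several ideas. The exponents $\beta_m$ and the batch lengths come from batched bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019). There they measure the adaptivity a learner needs, and here they measure the adaptivity it must concede to an attacker. Hiding a change of size $o(n^{-1/2})$ in $n$ samples is the square-root law of covert communication (Bash et al., 2013), which Santi et al. (2027) prove for actuator attacks on a fixed policy. Random thresholds come from replicable learning (Impagliazzo et al., 2022; Esfandiari et al., 2023). Our accounting for them resembles the sparse vector technique (Dwork and Roth, 2014).

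**Potential negative societal impacts:** The attacks below need less access than earlier ones and could be misused. They come with a matching defense and identify when reward secrecy should not be relied on.

## 2 Problem Formulation

The MDP has $S$ states, an action set $\mathcal A$ of size $A\ge2$, and $H$ steps per episode. It is played for $K$ episodes, and we set $T=KH$ and $\iota=\log K$. We keep $S,A,H$ fixed and let $K\to\infty$. All statements are for sufficiently large $K$.

We call a pair $x=(h,s)$ a *position*. There are $N=SH$ positions, and we assume that each is reachable under some policy. Executing action $b$ at $x$ produces a reward in $[0,1]$ with mean $\mu(x,b)$ and, independently, a next state. We write $P$ for the transition probabilities together with the initial distribution. We write $PV(x,b)$ for the expectation of $V$ at the next position, which is zero when $h=H$.

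The agent chooses $a_h^k$, and the attacker executes $\tilde a_h^k$. The agent sees the reward and the next state, but not $\tilde a_h^k$. For a deterministic target policy $\pi^\dagger$, Liu and Lai define
$$\mathrm{Cost}=\sum_{k,h}\mathbb 1\{\tilde a_h^k\ne a_h^k\},\qquad \mathrm{Loss}=\sum_{k,h}\mathbb 1\{a_h^k\ne\pi^\dagger(x_h^k)\}.$$
Let $V^\dagger,Q^\dagger$ be the value functions of $\pi^\dagger$. Their condition on the target is
$$\Delta_{\min}:=\min_x\big(V^\dagger(x)-\min_bQ^\dagger(x,b)\big)>0.$$

For $1\le R\le K$, let $\mathcal L(R)$ be the class of agents whose expected regret is at most $R$ on every stationary MDP of the given size. As is needed for the $\alpha$-portion attack, this includes MDPs in which the reward and the next state are correlated. We will use the standard identity
$$\mathbb E[\mathrm{Regret}]=\mathbb E\sum_{k,h}\big(V^*(x_h^k)-Q^*(x_h^k,a_h^k)\big),\tag{1}$$
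whose summands we call *gaps*.

An attacker is **reward-blind** if $\tilde a_h^k$ depends only on its private randomness and on the states and actions so far, including $x_h^k$ and $a_h^k$. Its cost is not restricted. The reward distributions are drawn from a prior before the interaction. The attacker knows this prior, as well as $P$, $K$ and $R$.

The *learned policy* $\hat\pi$ is obtained by drawing $\hat\pi(x)$ from the empirical distribution of the agent's choices at $x$, independently for each $x$. It is arbitrary at unvisited positions.

The security of the defense relies on two assumptions. The first is also made by Rakhsha et al. (2021).

**Assumption 1.** There is $d>0$ such that every policy visits every position with probability at least $d$.

By dynamic programming, this holds for history-dependent policies as soon as it holds for deterministic Markov ones.

**Assumption 2.** There is $\rho<\infty$ with the following property. For each $x=(h,s)$, conditionally on the mean rewards of the steps after $h$, the vector $\mu(x,\cdot)$ has a density on $[0,1]^A$ bounded by $\rho$.

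## 3 Attack and Defense Strategies and Analysis

### 3.1 The comparison game

A *remapping* $W$ assigns to each pair $(x,a)$ a probability vector $W(x,a)$ on $\mathcal A$, the law of the executed action.

The game starts with the surviving sets $B^0(x)=\mathcal A$. In round $j=1,\dots,m$, a *strategy* picks a remapping $W^j$ as a function of $B^1,\dots,B^{j-1}$ and of a random seed that is independent of the rewards. The first remapping fixes the values
$$Q(x,b)=\mu(x,b)+PV(x,b),\qquad V(x)=\max_a\langle W^1(x,a),Q(x,\cdot)\rangle .\tag{2}$$
The answer in round $j$ is
$$B^j(x)=\operatorname*{arg\,max}_{a\in B^{j-1}(x)}\langle W^j(x,a),Q(x,\cdot)\rangle\quad\text{for every }x .\tag{3}$$
The outcome $\pi$ has $\pi(x)$ uniform on $B^m(x)$, independently over $x$. For a measurable objective $\varphi(\pi,\mu)\in[0,1]$, let $v_m(\varphi)$ be the supremum of $\mathbb E\varphi(\pi,\mu)$ over $m$-round strategies.

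Eliminations in this game are permanent. However, a strategy can postpone a decision by giving several actions the same vector. Action poisoning can create such exact ties without any knowledge of the rewards.

A *class* in round $j$ is a maximal set of actions in $B^{j-1}(x)$ that receive the same vector. A play has *margin* $\theta$ if
$$|\langle w,Q(x,\cdot)\rangle|\ge\theta\|w\|_1$$
for all $j$, all $x$, and all differences $w=W^j(x,a)-W^j(x,a')$ with $a,a'\in B^{j-1}(x)$. If the margin is positive, each $B^j(x)$ is a single class.

**Lemma 1.** Under Assumption 2, the play of any strategy, with any number of rounds, has margin $\theta$ with probability at least $1-2\rho NA^{N+3}\theta$. In particular, it has positive margin almost surely.

The proof is in Appendix A. Both the attack and the defense use a scale $\Lambda$ and the lengths
$$\ell_j=\Lambda^{2-2^{1-j}},\qquad\text{so that }\ell_1=\Lambda\text{ and }\ell_{j+1}=\Lambda\sqrt{\ell_j}.$$

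### 3.2 Reward-blind attack

An agent in $\mathcal L(R)$ may behave arbitrarily once it notices that its environment has changed. The attacker must therefore adapt while appearing stationary. It does so by giving each new question a portion too small to have been noticed in the earlier episodes.

> **Algorithm 1: Nested-portion attack**
>
> Input: an $m$-round strategy and a scale $\Lambda$.
>
> 1. Set $\omega=\sqrt{\Lambda/R}$, $\gamma=1/\log\omega$, $\alpha_1=1-\gamma$, and $\alpha_j=1/(\omega\sqrt{\ell_{j-1}})$ for $j\ge2$.
> 2. Stage $j<m$ ends after episode $\lfloor\ell_j\rfloor$. Stage $m$ ends after episode $K$.
> 3. In stage $j$, obtain $W^j$ from the strategy and execute actions according to
> $$U^j=\sum_{i\le j}\alpha_iW^i+\Big(1-\sum_{i\le j}\alpha_i\Big)\mathrm{Unif}(\mathcal A).$$
> 4. At the end of stage $j<m$, find at each $x$ the surviving action chosen most often in this stage. Report its class to the strategy as $B^j(x)$.

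**Theorem 1.** Fix an MDP, an $m$-round strategy, and a seed for which the play has positive margin. Let $B^m$ be the final answer of the game. Suppose that $\Lambda/R\to\infty$ and $\ell_m\le K$. Under Algorithm 1, the following holds with probability $1-o(1)$, uniformly over agents in $\mathcal L(R)$. The number of steps at which the agent chooses outside $B^m(x)$ is $o(\ell_m)$, and it is a vanishing fraction of the number of visits to each position.

The proof is in Appendix B. The attack can also be made cheap. If $W^1$ executes $\pi^\dagger(x)$ with probability at least $1-\varepsilon$ whatever the agent chooses, then every $U^j$ does so with probability at least $1-\varepsilon-\gamma$. Hence
$$\mathbb E\,(\mathrm{Cost}-\mathrm{Loss})_+\le(\varepsilon+\gamma)T.\tag{4}$$

### 3.3 Defense

A batched agent leaks information only at the ends of its batches. Batching alone does not reduce the attacker to the game, for two reasons. The attacker could measure the size of reward differences by aiming at the elimination threshold. It could also change the continuation values between batches. We address the first problem with a random threshold, and the second by anchoring all value estimates to those of the first batch.

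> **Algorithm 2: Anchored elimination**
>
> Input: $R$ with $2\sqrt K\iota^5\le R\le K$. Set $\Lambda=R/\iota^5$, $e_j=\iota^2/\sqrt{\ell_j}$, $J=\lceil\log_2\log_2K\rceil+1$ and $B^0(x)=\mathcal A$. For $j=1,2,\dots$, until episode $K$ ends:
>
> 1. For $\lceil\ell_j\rceil$ episodes, choose uniformly from $B^{j-1}(x)$ at each visited $x$.
> 2. If some pair $(x,a)$ with $a\in B^{j-1}(x)$ occurred fewer than $\ell_j/\iota$ times in this batch, *fall back* permanently to a learner with regret $O(\sqrt K)$. Exp3 over deterministic policies suffices (Auer et al., 2002).
> 3. From the empirical rewards $\hat r$ and transitions $\hat P$ of this batch, compute backwards in $h$
> $$\hat q^j(x,a)=\hat r(x,a)+\hat P\hat V^j(x,a),\qquad \hat V^j(x)=\max_{a\in B^{j-1}(x)}\hat q^j(x,a).$$
> For $j\ge2$, clip each $\hat V^j(x)$ to $[\hat V^1(x)-He_1,\hat V^1(x)+He_1]$ before using it.
> 4. Draw a fresh $u_j\in[0,1]$ such that $J^{u_j}$ is uniform on $[1,J]$, and set $\tau_j=e_j\iota^{1+u_j}$.
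> 5. Let $B^j(x)$ consist of those $a\in B^{j-1}(x)$ whose $\hat q^j(x,a)$ is within $\tau_j$ of the largest.

Since $2\sqrt K\le\Lambda\le K$, we have $\ell_J\ge\Lambda^2/2\ge K$. So there are at most $J$ batches.

**Theorem 2.** Algorithm 2 belongs to $\mathcal L(R)$. Suppose that Assumptions 1 and 2 hold, and let $m+1$ be the number of scheduled batches. For every reward-blind attacker there is an $m$-round strategy whose play, on the same rewards, can be coupled with the attack as follows. With probability $1-o(1)$, the agent never falls back, and its sets $B^1,\dots,B^m$ equal the answers of the game. The $o(1)$ term depends only on $K,S,A,H,d,\rho$.

The proof is in Appendix C. The attacker may know Algorithm 2 and may change every action. The number $m$ may grow with $K$, so the theorem covers $R=\tilde O(\sqrt K)$.

### 3.4 The characterization and its consequences

We now state the main theorem. Recall that $\beta_1,\beta_2,\beta_3,\beta_4,\dots=1,\frac23,\frac47,\frac8{15},\dots$.

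**Theorem 3.** Suppose that Assumptions 1 and 2 hold. Fix $m\ge1$, and let $R$ satisfy
$$K^{\beta_{m+1}}\log^5K\le R=o(K^{\beta_m}).$$
Then, for every objective $\varphi$,
$$\lim_{K\to\infty}\ \sup_{\text{attacker}}\ \inf_{\text{agent}}\ \mathbb E\varphi(\hat\pi,\mu)=\lim_{K\to\infty}\ \inf_{\text{agent}}\ \sup_{\text{attacker}}\ \mathbb E\varphi(\hat\pi,\mu)=v_m(\varphi),$$
where the attackers are reward-blind and the agents range over $\mathcal L(R)$.

Theorem 3 and the following corollaries are proved in Appendix D. We first consider the goal studied by Liu and Lai, which is sublinear loss.

**Corollary 1.** Suppose that Assumption 1 holds, and fix any target $\pi^\dagger$.

(i) Let the $\zeta(x,b)$ be independent and uniform on $[0,1]$, and let $0<\eta\le1/2$. Against Algorithm 2, every reward-blind attacker satisfies
$$\Pr\Big(\mathrm{Loss}\le\frac{dK}{2A}\Big)\le o(1)+\begin{cases}2^{-S}&\text{if }\mu(x,b)=\zeta(x,b),\\ (\tfrac12+2A\eta)^{SH}&\text{if }\mu(x,b)=\eta^h\zeta(x,b).\end{cases}$$

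(ii) Let the prior satisfy Assumption 2, and let $R=o(K)$. Some reward-blind attacker achieves $\mathrm{Cost}+\mathrm{Loss}=o(T)$ with probability at least $2^{-SH}-o(1)$ against every agent in $\mathcal L(R)$.

Letting $\eta\to0$ shows that $2^{-SH}$ is exactly the success probability that can be guaranteed over all such priors. The protection is not caused by targets that violate $\Delta_{\min}>0$. As $\eta\to0$, that condition holds with probability tending to $(1-1/A)^{SH}$. So for $A\ge3$ the limiting bound, conditional on $\Delta_{\min}>0$, is still at most $(3/4)^{SH}$. On each of these instances the white-box $\alpha$-portion attack succeeds.

The situation changes if the attacker is willing to lose a few positions in order to learn about the others. Let $p(x)$ be the probability that a uniformly chosen step of an episode of $\pi^\dagger$ is at $x$, and let $p_{\max}=\max_xp(x)$.

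**Corollary 2.** (i) Suppose that, almost surely, $\mu$ lies in a known linear space of dimension $D$ and no vector $Q^\dagger(x,\cdot)$ is constant. If $R=o(K^{2/3})$, some reward-blind attacker achieves
$$\mathbb E\,\mathrm{Cost},\ \mathbb E\,\mathrm{Loss}\le\big(2\sqrt{Dp_{\max}}+o(1)\big)T$$
against every agent in $\mathcal L(R)$. Assumptions 1 and 2 are not needed.

(ii) Suppose that $H=1$, both assumptions hold, and the prior is invariant under $\mu\mapsto1-\mu$. If $R\ge K^{2/3}\log^5K$, every reward-blind attacker has $\mathbb E\,\mathrm{Loss}\ge(\frac12-o(1))T$ against Algorithm 2.

For example, if the rewards do not depend on $h$, the fraction in (i) is at most $2\sqrt{SA/H}$. This holds even when $\pi^\dagger$ is the worst policy. Both parts apply when $H=1$ and $S$ equally likely states share one uniformly random reward vector. In that case, the fraction of off-target steps drops from at least $1/2$ to at most $2\sqrt{A/S}$ as the regret falls through $K^{2/3}$.

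The later thresholds are equally sharp.

**Corollary 3.** For every $m\ge1$ and $0<\varepsilon<1/4$, there is an instance with $H=1$ and $A=3$ that satisfies both assumptions and has the following property. Some state $s_0$ has probability $1-\varepsilon$, and the objective $\varphi=\mathbb 1\{\pi(s_0)=\pi^\dagger(s_0)\}$ satisfies
$$v_m(\varphi)\le\tfrac12+\varepsilon,\qquad v_{m+1}(\varphi)\ge1-\varepsilon.$$
Moreover, let $2\sqrt K\iota^5\le R=o(K^{\beta_{m+1}})$. The smallest number of off-target choices at $s_0$ that a reward-blind attacker can guarantee against $\mathcal L(R)$ with probability $3/4$ is $R^{2-2^{-m}}$, up to logarithmic factors.

Thus the white-box loss of order $R$ is replaced by the sequence $R^{3/2},R^{7/4},R^{15/8},\dots$, according to the number of rounds that the instance requires.

### 3.5 Reward-blind attack on agents with low dynamic regret

The defense works because it never reconsiders an eliminated action. An agent with low dynamic regret must reconsider, which lets the attacker try again.

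The *cyclic attack* keeps a candidate action $b(x)$ at each position and never changes the target action. It replaces any other choice by $b(x)$ with probability $\alpha$, and by $\pi^\dagger(x)$ otherwise. The candidate cycles through $\mathcal A$. In cycle $i=0,1,\dots$, each candidate is kept until the agent has made $2^i$ further off-target choices at $x$. This attack uses neither the rewards nor $P$.

**Theorem 4.** Suppose that $\Delta_{\min}>0$ and $0<\alpha\le\Delta_{\min}/(2H^2)$. Suppose that the agent has expected dynamic regret at most $R$ on every adaptively chosen sequence of MDPs with at most $SAH(\log_2K+1)$ changes. Then the cyclic attack satisfies
$$\mathbb E\,\mathrm{Cost}\le\mathbb E\,\mathrm{Loss}\le\frac{4AR}{\alpha\Delta_{\min}}+SAH .$$

The proof is in Appendix E. Given a lower bound on $\Delta_{\min}$, the linear dependence on $R$ achieved by LCB-H therefore requires no reward observations.

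## 4 Limitations

Theorems 1–3 are asymptotic in $K$ for a fixed MDP size, and the error term in Theorem 2 decreases very slowly. Theorem 3 leaves out a window of polylogarithmic width at each threshold. The defense needs both assumptions, so it does not cover MDPs in which the attacker can make a position unreachable. It limits the attacker's control over what the agent learns, but it cannot protect the reward collected while an unrestricted attacker is active. The attack in Corollary 2 uses the transition probabilities. We report no experiments.

## 5 Conclusions and Discussion

We have shown that reward-blind action poisoning is equivalent to a comparison game whose number of rounds is determined by the agent's regret. Reward secrecy and permanent elimination together make complete control exponentially unlikely in the worst case, at near-minimax regret. Faster learning necessarily gives the attacker more rounds, and low dynamic regret removes the protection. Two questions remain open: finding the right game without Assumption 1, and obtaining a defense whose error term is polynomially small.

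## A Proof of Lemma 1

Fix the seed, and hence $W^1$. Consider the tree of all plays in which every answer consists of one class at each position. A node with surviving sets $B$ represents the set of policies $\prod_xB(x)$, and its children partition this set. So the tree has at most $A^N$ leaves, and fewer than $A^N$ nodes have more than one child. Only these nodes produce nonzero differences $w$, and each produces at most $NA^2$ of them.

Fix such a $w$ at $x=(h,s)$. By (2), $\langle w,Q(x,\cdot)\rangle$ equals $\langle w,\mu(x,\cdot)\rangle$ plus a function of the mean rewards after step $h$. Condition on those rewards and integrate along the coordinate where $|w|$ is largest. This gives
$$\Pr\big(|\langle w,Q(x,\cdot)\rangle|<\theta\|w\|_1\big)\le 2\rho\theta\|w\|_1/\|w\|_\infty\le2\rho A\theta .$$
If none of these events occurs, the play stays in the tree and has margin $\theta$. A union bound completes the proof. ∎

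## B Proof of Theorem 1

Let $W^j,B^j$ be the true play of the game, and let $U^j$ be the corresponding remappings. These are deterministic. Constants may depend on this play and on the MDP, but not on the agent. Since $\sum_{i\ge2}\alpha_i\le m/\omega\le\gamma/2$, every entry of every $U^j$ is at least $\gamma/(2A)$. Also $\alpha_{j+1}/\alpha_j\to0$ for each $j$.

Let $\mathbb P_0$ be the law of the interaction when $U^m$ is used in all episodes. Let $\mathbb P_1$ be its law when $U^j$ is used in stage $j$, regardless of the agent's behavior.

**The two laws are close.** For $j<m$ we have $\|U^j(x,a)-U^m(x,a)\|_1\le2m\alpha_{j+1}$. We apply the chain rule and bound each KL divergence by the $\chi^2$ divergence:
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\sum_{j<m}H\ell_j\cdot\frac{2A}{\gamma}(2m\alpha_{j+1})^2\le\frac{8AHm^3}{\gamma\omega^2}\to0.\tag{5}$$

**Gaps under $\mathbb P_0$.** Under $\mathbb P_0$ the agent faces a stationary MDP. Its optimal action values are $\langle U^m(x,a),Q'(x,\cdot)\rangle$, where $Q'$ is defined by (2) with $U^m$ in place of $W^1$. Since $U^m\to W^1$, we have $Q'\to Q$.

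Take $a^*\in B^m(x)$ and $a\in B^{j-1}(x)\setminus B^j(x)$. Because the margin is positive, $W^i(x,a)=W^i(x,a^*)$ for all $i<j$. So the gap of $a$ is at least
$$\alpha_j\langle W^j(x,a^*)-W^j(x,a),Q'(x,\cdot)\rangle-H\sum_{i>j}\alpha_i\ \ge\ c\,\alpha_j$$
for a constant $c>0$. As the $\alpha_j$ decrease, every action outside $B^j(x)$ has gap at least $c\alpha_j$.

By (1), the expected number of choices outside $B^j$ is at most $R/(c\alpha_j)$. This is $O(\ell_j/\omega)$, because $R/\alpha_j=\ell_j/\omega$ for $j\ge2$ and $R/\alpha_1\le2\ell_1/\omega^2$. By Markov's inequality, with $\mathbb P_0$-probability $1-o(1)$,

(a) for each $j\le m$, the agent makes at most $\ell_j/\sqrt\omega$ choices outside $B^j$.

**Visits under $\mathbb P_0$.** Every position is reachable, and every action is executed with probability at least $\gamma/(2A)$. So each episode visits each position with conditional probability at least $c'\gamma^H$, for a constant $c'>0$. Stage $j$ has at least $\ell_j/2$ episodes, and $\gamma^H\ell_j\ge\gamma^H\omega^2\to\infty$. By a Chernoff bound, with $\mathbb P_0$-probability $1-o(1)$,

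(b) for each $j\le m$, each position is visited at least $c'\gamma^H\ell_j/4$ times in stage $j$.

**Conclusion.** We have $\gamma^H\sqrt\omega\to\infty$. Hence, under (a) and (b), the action of $B^{j-1}(x)$ chosen most often in stage $j$ lies in $B^j(x)$. Its class is $B^j(x)$, so all reports are correct.

By (5) and Pinsker's inequality, (a) and (b) also hold with $\mathbb P_1$-probability $1-o(1)$. Algorithm 1 can be coupled to agree with $\mathbb P_1$ until its first incorrect report. So (a) and (b) hold under Algorithm 1 with probability $1-o(1)$. Taking $j=m$ gives the theorem. ∎

## C Proof of Theorem 2

Let $\hat W^j(x,a)$ be the empirical distribution of the executed action over the steps of batch $j$ at which the agent chose $a$ at $x$. It is arbitrary if there are no such steps.

**Lemma 2.** Suppose that chosen and executed actions are selected by any non-anticipating rule. With probability at least $1-1/K$, the following holds for every batch $j$, every pair $(x,a)$ that occurs at least $\ell_j/\iota$ times in it, and every $V$ with values in $[0,H]$:
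$$\big|\hat r(x,a)+\hat PV(x,a)-\langle\hat W^j(x,a),\ \mu(x,\cdot)+PV(x,\cdot)\rangle\big|\le e_j.$$

*Proof.* Over the occurrences of $(x,a)$ in batch $j$, sum the reward minus its mean given the executed action. Do the same for the indicator of each next state. Each sum is a martingale with at most $2\ell_j$ increments, all bounded by $1$. By the Azuma–Hoeffding inequality, it exceeds $3\sqrt{\ell_j\iota}$ in absolute value with probability at most $2K^{-9/4}$.

There are at most $JNA(S+1)$ such sums. If none exceeds this level, the error is at most $3(1+SH)\iota^{3/2}/\sqrt{\ell_j}\le e_j$. ∎

### C.1 Regret

Consider any stationary MDP with no attacker. Lemma 2 applies, since its proof does not use the independence of rewards and next states. Work on its event, before any fallback.

Suppose that $B^{j-1}$ contains all optimal actions. Backward induction on $h$ shows that $\hat q^j$ and $\hat V^j$ are within $(H-h+1)e_j$ of $Q^*$ and $V^*$. For $j\ge2$, clipping does not increase the error, because the case $j=1$ shows that the clipping interval contains $V^*(x)$.

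Since $\tau_j\ge\iota e_j\ge2He_j$, all optimal actions survive in $B^j$. Every survivor has gap at most $\tau_j+2He_j\le2\iota^4/\sqrt{\ell_j}$. So the gaps in batch $j+1$ sum to at most
$$2H\ell_{j+1}\cdot2\iota^4/\sqrt{\ell_j}=4H\Lambda\iota^4.$$
Those in batch 1 sum to at most $2H^2\Lambda$. The fallback contributes $O(\sqrt K)$ to the expected regret, and the failure of Lemma 2 contributes at most $H^2$. By (1), the expected regret is $O(J\Lambda\iota^4+\sqrt K)=o(R)$.

### C.2 The simulating strategy

The seed consists of the attacker's randomness, the agent's randomness (including the $u_j$), and the randomness of the transitions. In round $j$, the strategy simulates batch $j$ of the attacker against an agent that chooses uniformly from $B^{j-1}$. This is possible without the rewards, because neither the attacker nor the transitions depend on them.

At each $x$, the strategy joins $a,a'\in B^{j-1}(x)$ by an edge if $\|\hat W^j(x,a)-\hat W^j(x,a')\|_1\le\tau_j$. It picks one representative in each connected component, and lets $W^j(x,a)$ be the vector $\hat W^j$ of the representative of $a$. Different components receive different vectors, so the components are the classes.

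Play this strategy in the game, and attach to the simulated steps rewards drawn according to the executed actions. We will show that, with probability $1-o(1)$, steps 2–5 of Algorithm 2 applied to these data never fall back and always return the game's answers. By induction on the batches, the real interaction driven by the same randomness then coincides with the simulation. This proves the theorem.

Set
$$\delta=(\log\iota)^{-1/2},\qquad L=\iota^\delta\to\infty,\qquad\theta=L^{-1/2}.$$
We use three events.

**Event 1: all counts are at least $\ell_j/\iota$, and the bound of Lemma 2 holds.** By Assumption 1, each surviving pair occurs in each episode with conditional probability at least $d/A$. By the Azuma–Hoeffding inequality, with probability $1-o(1)$ all counts in the first $m$ batches are at least $d\ell_j/A-3\sqrt{\ell_j\iota}\ge\ell_j/\iota$. So Event 1 has probability $1-o(1)$.

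**Event 2: the play has margin $\theta$.** This has probability $1-o(1)$ by Lemma 1.

**Event 3: no distance is near its threshold.** Fix $x,a,a'$. In a round $j$ with $a,a'\in B^{j-1}(x)$, let $g=\|\hat W^j(x,a)-\hat W^j(x,a')\|_1$. Call the round *ambiguous* if $\tau_j/L\le g\le L\tau_j$, and *separating* if $g>L\tau_j$. Event 3 says that no round is ambiguous for any $x,a,a'$.

Put $y=\log_\iota(g/e_j)-1$, with $y=-\infty$ if $g=0$. This value is determined before $u_j$ is used. The round is ambiguous when $|u_j-y|\le\delta$, and separating when $u_j<y-\delta$.

The distribution function of $u_j$ is $F(t)=(J^t-1)/(J-1)$ on $[0,1]$. On the whole line, $F+\frac1{J-1}$ grows by a factor of at most $J^{2\delta}$ over any interval of length $2\delta$. Hence, conditionally on the past,
$$\Pr(\text{ambiguous})\le(J^{2\delta}-1)\Big(\Pr(\text{separating})+\frac1{J-1}\Big).\tag{6}$$

Two actions in one component are at distance at most $(A-1)\tau_j<L\tau_j$. So in a separating round $a$ and $a'$ lie in different classes, and almost surely one of them is eliminated. There is therefore at most one separating round.

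Take expectations in (6) and sum over at most $J-1$ rounds. Some round is ambiguous with probability at most $2(J^{2\delta}-1)$. This tends to zero because $\log J=O(\log\log\iota)$. A union bound over $x,a,a'$ shows that Event 3 has probability $1-o(1)$.

### C.3 The agent returns the game's answers

Assume that all three events hold. By Event 3, $\|\hat W^j(x,a)-W^j(x,a)\|_1\le\tau_j/L$, and the vectors of different classes are more than $L\tau_j$ apart.

Let $q^j=\mu+P\hat V^j$. Both before and after clipping, $\hat V^j(h,s)\in[0,H-h+1]$, so $q^j$ takes values in $[0,H]$. By Event 1,
$$|\hat q^j(x,a)-\langle W^j(x,a),q^j(x,\cdot)\rangle|\le e_j+H\tau_j/L\le\tau_j/4.\tag{7}$$
For $j=1$, backward induction using (2) and (7) gives $\|\hat V^1-V\|_\infty\le H\tau_1/4$. Clipping then gives, for every $j$,
$$\|q^j-Q\|_\infty\le H\tau_1/4+He_1\le\theta/2,$$
where we used $\tau_1\le\iota^4K^{-1/4}$.

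Let $B^j(x)$ be the game's answer. It is one class, so by (7) the estimates of its members differ by at most $\tau_j/2$. Now take $a\in B^j(x)$ and $a'\in B^{j-1}(x)\setminus B^j(x)$, and let $w=W^j(x,a)-W^j(x,a')$. By Event 2 and (7),
$$\hat q^j(x,a)-\hat q^j(x,a')\ge\frac\theta2\|w\|_1-\frac{\tau_j}2\ge\frac{\sqrt L-1}2\,\tau_j>\tau_j .$$
So step 5 keeps exactly $B^j(x)$. ∎

## D Proofs of the characterization and its consequences

### D.1 Proof of Theorem 3

Since $\sup\inf\le\inf\sup$, it suffices to bound the first from below and the second from above.

**Lower bound.** We first show that $v_m(\varphi)$ is approached by strategies whose final sets are singletons. Given a strategy, replace $W^m$ by $(1-\varepsilon)W^m+\varepsilon Z$, where the $Z(x,a)$ are independent and uniform on the simplex. The new vectors are almost surely distinct, so by Lemma 1 the new final sets are singletons.

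Almost surely, the original play has positive margin and no $Q(x,\cdot)$ is constant. The modification changes $Q$ only if $m=1$, and then continuously in $\varepsilon$. So for all small $\varepsilon$, the new winner at $x$ is the maximizer of $\langle Z(x,a),Q(x,\cdot)\rangle$ over the original $B^m(x)$. Given $\mu$ and the original seed, this maximizer is uniform on $B^m(x)$, independently over $x$. By dominated convergence, the new value tends to the original one as $\varepsilon\to0$.

Now run Algorithm 1 on a strategy with singleton final sets, with $\Lambda=K^{\beta_m}$, so that $\ell_m=K$. By Lemma 1, Theorem 1 and dominated convergence, $\Pr(\hat\pi=\pi)\to1$ for every sequence of agents in $\mathcal L(R)$.

**Upper bound.** Use Algorithm 2. Here $\Lambda\ge K^{\beta_{m+1}}$ and $\Lambda=o(K^{\beta_m})$. So there are exactly $m+1$ batches, and the first $m$ occupy $o(K)$ episodes. With probability $1-o(1)$ there is no fallback, and the last batch visits every position at least $dK/2$ times, choosing uniformly from $B^m(x)$.

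By Theorem 2, the law of $(\hat\pi,\mu)$ is therefore within $o(1)$ in total variation of the law of $(\pi,\mu)$ under some $m$-round strategy. This holds uniformly over attackers. ∎

### D.2 Proof of Corollary 1

(i) Both priors satisfy Assumption 2. Consider any strategy and fix its seed. Call the play a success if $B^m(x)=\{\pi^\dagger(x)\}$ for all $x$. Almost surely, every answer in a successful play is the class of the target action. So the successful play is determined by the seed.

Along this play, each $x$ has a round in which $\pi^\dagger(x)$ beats another action. Let $w_x\ne0$ be the difference of their vectors. It depends only on the seed, and its entries sum to zero. Success implies $\langle w_x,Q(x,\cdot)\rangle>0$ for every $x$. The variables $\langle w_x,\zeta(x,\cdot)\rangle$ are independent and symmetric about zero.

For the first prior, $Q=\zeta$ at the $S$ positions of step $H$. So success has probability at most $2^{-S}$.

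For the second prior, $0\le PV(x,b)\le2\eta^{h+1}$. So success implies $\langle w_x,\zeta(x,\cdot)\rangle>-2\eta\|w_x\|_1$ for every $x$. By the integration in Appendix A, each of these independent events has probability at most $\frac12+2A\eta$.

Theorem 2 transfers these bounds to the agent's final sets. If some $a\ne\pi^\dagger(x)$ lies in the final set, then it was available in all $K$ episodes. Each episode in which it is available uses it with conditional probability at least $d/A$. By the Azuma–Hoeffding inequality, the probability that it survives and is chosen at most $dK/(2A)$ times is $o(1)$.

(ii) Draw $z_x,z_x'$ independently and uniformly from the simplex. Let $\mathbf 1_b$ denote the point mass on action $b$. Play one round with
$$W^1(x,a)=(1-\varepsilon)\mathbf 1_{\pi^\dagger(x)}+\varepsilon\cdot\begin{cases}z_x,&a=\pi^\dagger(x),\\ z'_x,&a\ne\pi^\dagger(x).\end{cases}\tag{8}$$
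Condition on $\mu$ and on the vectors drawn for the steps after $h$. Then the vectors $Q(x,\cdot)$ of step $h$ are fixed and almost surely not constant. So the target wins at each position of step $h$ independently with probability $1/2$. It therefore wins everywhere with probability $2^{-SH}$.

Apply Theorem 1 with $m=1$ and $\Lambda=K$, and apply Markov's inequality to (4). Letting $\varepsilon\to0$ sufficiently slowly with $K$ completes the proof. ∎

### D.3 Proof of Corollary 2

(i) Draw $z_x,z'_x$ as above, and set
$$y(x)=\mathbb 1\{\langle z_x-z'_x,Q^\dagger(x,\cdot)\rangle>0\}.$$
Almost surely none of these inner products vanishes. Each is a known linear function of $\mu$, so $y$ belongs to a known class of VC dimension at most $D$.

We use the following theorem of Haussler et al. (1994). For such a class there is a rule that, given $n$ independent labeled points from any distribution, mislabels a fresh point with probability at most $D/(n+1)$.

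Sample $n=\lfloor\sqrt{D/p_{\max}}\rfloor$ positions independently from $p$. In round 1, use (8) at the sampled positions. At all other positions, give every action the vector $\mathbf 1_{\pi^\dagger(x)}$. As $\varepsilon\to0$ we have $Q\to Q^\dagger$. So with probability tending to one, $\langle z_x-z'_x,Q(x,\cdot)\rangle$ has the same nonzero sign as $\langle z_x-z'_x,Q^\dagger(x,\cdot)\rangle$ at every $x$. On this event, round 1 reveals $y$ at the sampled positions and eliminates nothing elsewhere.

In round 2, predict $y(x)$ at every other position. Give the target action whichever of $z_x,z'_x$ is predicted to be better, and give the other vector to the remaining actions. At the sampled positions, give all actions one common vector.

On the event above, the margin is positive, and $B^2(x)=\{\pi^\dagger(x)\}$ unless $x$ was sampled or mispredicted. The expected $p$-mass of these exceptional positions is at most
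$$np_{\max}+\frac D{n+1}\le2\sqrt{Dp_{\max}}.$$

Run Algorithm 1 with $\Lambda=K^{2/3}$. By Theorem 1, the loss at the other positions is $o(T)$ with probability $1-o(1)$. In each episode, the conditional law of the state sequence is within $H(\varepsilon+\gamma)$ of its law under $\pi^\dagger$ in total variation. So the expected number of visits to exceptional positions is at most $(2\sqrt{Dp_{\max}}+H(\varepsilon+\gamma))T$. The cost is bounded by (4). Finally, let $\varepsilon\to0$ sufficiently slowly.

(ii) Algorithm 2 has two batches, and the first has $o(K)$ episodes. By Theorem 2, it suffices to show that $\Pr(\pi(x)=\pi^\dagger(x))\le1/2$ for every one-round strategy and every $x$.

Fix the seed. The map $\mu\mapsto1-\mu$ reverses the order of the scores in (3). If the scores at $x$ are not all equal, the target survives for at most one of $\mu$ and $1-\mu$. If they are all equal, it is selected with probability $1/A\le1/2$. ∎

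### D.4 Proof of Corollary 3

Besides $s_0$, take $mn$ auxiliary states, each of probability $\varepsilon/(mn)$. Let $t$ be uniform on $[0,1]$, and let $\sigma(t)=(-1)^{\lfloor n^mt\rfloor}$. Let the noise vectors $\xi_s$ be independent and uniform on $[-\eta,\eta]^3$, with $\eta<1/4$. Set
$$\mu(s,\cdot)=\tfrac14+\tfrac12(0,1,t)+\xi_s\quad(s\neq s_0),\qquad \mu(s_0,\cdot)=\tfrac12+\sigma(t)\big((\tfrac14,-\tfrac14,0)+\xi_{s_0}\big).$$
Both assumptions hold.

**$m+1$ rounds suffice.** At an auxiliary state, comparing the vector $(0,0,1)$ with $(1-c,c,0)$ reveals whether $t>c$, unless $|t-c|\le4\eta$. In each of the first $m$ rounds, use $n-1$ fresh auxiliary states to split the current interval for $t$ into $n$ equal parts. Keep all actions tied at the other states. This determines $\sigma(t)$, except with probability at most $8\eta n^m$.

In the last round, at $s_0$, map the target to the better of the first two actions and map the other actions to the worse one. Hence $v_{m+1}(\varphi)\ge1-8\eta n^m$.

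**$m$ rounds do not suffice.** Fix the seed and all the noise. At an auxiliary state the scores are affine in $t$. So, apart from finitely many points, its answer is constant on each of at most three intervals. In each round, the auxiliary answers therefore split any interval into at most $2mn+1$ intervals.

Whether a query gives unequal scores at $s_0$ does not depend on $\sigma(t)$. Until the first such query, the answers at $s_0$ carry no information. Consequently $[0,1]$ splits into at most $(2mn+1)^{m-1}$ intervals, on each of which this first query is either fixed or never asked.

If it is never asked, the target is selected with probability $1/3$. Otherwise, the target survives for at most one value of $\sigma(t)$. Each value of $\sigma$ occupies at most half the length of an interval, plus $n^{-m}$. Hence
$$v_m(\varphi)\le\tfrac12+(2mn+1)^{m-1}n^{-m}.$$
Choose $n$ large and then $\eta$ small.

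**The number of off-target choices.** For the upper bound, apply Theorem 1 to the $(m+1)$-round strategy with $\Lambda=\min\{R\iota,K^{\beta_{m+1}}\}$. With probability at least $1-\varepsilon-o(1)$, there are at most $(R\iota)^{2-2^{-m}}$ off-target choices at $s_0$.

For the lower bound, use Algorithm 2. Batch $m+1$ is completed, since $\ell_{m+1}=o(K)$. Apply the bound on $v_m(\varphi)$ to the first $m$ rounds of the strategy from Theorem 2. With probability at least $\frac12-\varepsilon-o(1)>\frac14$, there is no fallback and $B^m(s_0)$ contains a non-target action. Except with probability $o(1)$, that action is then chosen in a constant fraction of the $\lceil(R/\iota^5)^{2-2^{-m}}\rceil$ episodes of batch $m+1$. ∎

## E Proof of Theorem 4

A position is visited at most once per episode, so in each episode $k$ the agent faces a fixed MDP. Each position starts at most $\log_2K+1$ cycles. Hence this MDP changes at most $SAH(\log_2K+1)$ times, and the dynamic regret guarantee applies.

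Let $V_k$ be the optimal value function in episode $k$. Whatever the agent does, the executed actions follow $\pi^\dagger$ for the rest of the episode, except with probability at most $\alpha H$. Hence
$$V^\dagger\le V_k\le V^\dagger+\alpha H^2.$$
Fix $b^-(x)\in\arg\min_bQ^\dagger(x,b)$. When $b(x)=b^-(x)$, every off-target choice at $x$ has gap at least $\alpha(\Delta_{\min}-\alpha H^2)\ge\alpha\Delta_{\min}/2$.

Let $n(x)$ be the number of off-target choices at $x$. Let $n^-(x)$ be the number made while $b(x)=b^-(x)$. Applying (1) to each episode gives
$$\mathbb E\sum_xn^-(x)\le\frac{2R}{\alpha\Delta_{\min}}.$$
If cycle $i$ is the last one started at $x$, then $n(x)\le A(2^{i+1}-1)$ and $n^-(x)\ge2^i-1$. So $n(x)\le2An^-(x)+A$, and summing over $x$ bounds the loss. The target action is never changed, so $\mathrm{Cost}\le\mathrm{Loss}$. ∎
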